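# Sample Complexity of Learning Opinions in Social Networks with Unknown Deviant Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many users must be polled to estimate everyone's opinion when our model of a social network is wrong in a few unknown places? For example, some accounts may push a false opinion, or some recorded links may be incorrect. We study opinions in $[0,1]$ on a weighted directed graph. Each agent holds the weighted average of the opinions it hears, except for $s$ unknown agents that behave arbitrarily. The Natarajan dimension and pseudo-dimension of this class can grow with the size of the network. We show that the number of samples does not. Let $d\ge2$ be the larger of $s$ and the number of groups that listen to no outsider. On every network, the probably approximately correct (PAC) sample complexity is $\Theta((d+\log(1/\delta))/\varepsilon)$, with absolute constants. This rests on a covering theorem for irreducible finite Markov chains: the $[0,1]$-valued functions that are harmonic at all but $s$ states obey the covering bound of a class of Vapnik-Chervonenkis dimension $O(s)$. We also prove a size-independent bound for smooth nonlinear averaging rules, including smoothed majority. No such bound holds for exact majority or for adopting the strongest opinion.

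**Keywords:** PAC Learning · Opinion Estimation · Social Network · Markov Chain

## 1 Introduction

A company or a health authority that wants to know what each user of a social network believes can ask only a few of them. It must infer the rest from a model of how opinions spread. Such a model is never correct everywhere. Some users are paid promoters, some consult outside sources, and some follow accounts that the observer has not recorded. Even one such user can move the opinion of the whole network.

Conitzer et al. [10] studied this inference in the PAC framework for binary opinions. Shinoda, Sakurai and Oyama [24] treated multi-valued and real-valued opinions, with each agent adopting the strongest opinion it receives. They left three questions open: how many samples are needed when the learner's network is incorrect, when an agent spreads a false opinion, and when agents follow the majority? The first two ask what it costs not to know where the model fails. The third asks how the answer depends on the update rule.

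We call an agent *deviant* if it does not obey the rule that the learner attributes to it. Trying every possible location of $s$ deviant agents among $n$ contributes a term $s\log n$ to the usual bounds. We determine whether the dependence on $n$ is real for the strongest-opinion rule, the majority rule, and averaging rules. For the first two it is. Our main result is that for linear averaging, the rule of the DeGroot and voter models, it disappears. The number of samples needed for mean absolute error $\varepsilon$ with confidence $1-\delta$ is

$$\Theta\!\left(\frac{d+\log(1/\delta)}{\varepsilon}\right),\qquad d=\max\{s,w\}\ge 2,$$

where $w$ is the number of groups that listen to no outsider. Both the upper and the lower bound hold for each individual network. We assume nothing about degrees, weights, symmetry, mixing, or the sampling distribution.

Section 2 discusses earlier work, Section 3 collects results on PAC learning, and Section 4 defines the model. Section 5 compares update rules and treats smooth nonlinear averaging. Section 6 proves the covering theorem. Section 7 derives the optimal sample complexity, a bound for noisy reports, and an efficient learner.

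## 2 Previous Work

In [10, 24], arbitrarily many agents may receive outside information, and the sample size is governed by the width of the network and its multi-valued analogue. Chistikov et al. [9] studied the converse problem of learning the network from opinions.

The averaging rule is due to DeGroot [11]. Yildiz et al. [27] and Acemoglu et al. [1] expressed expected opinions in the presence of stubborn agents through hitting probabilities. Recovery from few nodes has been studied for graph signals with a spectral restriction [22]. Signals with few unknown sources appear in source localization [20] and in graph trend filtering [26], whose error bounds depend on the graph. We know of no earlier sample bound for our class that holds on all networks and is independent of $n$.

The closest result is Kleinberg's theorem [19] that the sets cut off from a connected graph by $s$ edge failures have Vapnik-Chervonenkis (VC) dimension $O(s)$. Feige and Mahdian [13] treated node failures, and Anand et al. [5] treated strongly connected components of directed graphs. These results concern connectivity. For hitting probabilities, the corresponding dimension bound is false (Proposition 1). We prove that its main consequence, a covering bound of Haussler's form [16], remains true.

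Our proofs use the approximately stable committees of Jiang et al. [18] and partitions into convex cells of prescribed volume [6]. Testing a conservation law against an optimal transport potential is an idea used by Serre [23] in fluid dynamics. We also use Maurey's sampling argument [21] at several scales, as in work on the entropy of convex hulls [7], and one-inclusion prediction for partial labelings [4].

## 3 PAC Learning

This section recalls the learning results we need. Throughout, $0<\varepsilon,\delta\le1$, and $C$ denotes a positive absolute constant that may change from line to line.

### 3.1 PAC learning for real-valued labels

Let $V$ be a finite set of agents and $\mathcal H\subseteq[0,1]^V$ a known class. A labeling $f\in\mathcal H$ and a distribution $\mathcal D$ on $V$ are unknown. The learner sees $m$ independent agents drawn from $\mathcal D$, with their labels, and outputs any $h:V\to[0,1]$. Write $\|g\|_p=(\mathbb E_{\mathcal D}|g|^p)^{1/p}$. As in [24], $m_l(\varepsilon,\delta)$ is the least $m$ for which some learner achieves $\|h-f\|_1\le\varepsilon$ with probability at least $1-\delta$, for all $f$ and $\mathcal D$.

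**Theorem 1.**

(a) ([12]) *If $\mathcal H$ realizes all $0/1$ patterns on some $q\ge2$ agents and $\varepsilon,\delta\le1/100$, then $m_l(\varepsilon,\delta)\ge(q+\log(1/\delta))/(C\varepsilon)$.*

(b) ([17]) *For a binary class of VC dimension $q$ on a finite set, there is a rule, the one-inclusion rule, that predicts each label from all the others and errs at no more than $q$ points for each member of the class.*

(c) ([2]) *Suppose that a predictor ignores the order of its training data. Suppose also that, on every sample labeled by a member of $\mathcal H$, predicting each label from the others gives total absolute error at most $M$. Then $m_l(\varepsilon,\delta)\le C(M+\log(2/\delta))/\varepsilon$.*

Part (a) follows from the binary lower bound because rounding at most doubles the error. In (c), the learner averages the predictors whose mean risk is bounded in [2].

### 3.2 Covering numbers

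**Definition 1.** *The covering number $N_p(\mathcal H,\mathcal D,\varepsilon)$ is the least number of members of $\mathcal H$ whose closed $\|\cdot\|_p$-balls of radius $\varepsilon$ cover $\mathcal H$. Its supremum over $\mathcal D$ is $N_p(\mathcal H,\varepsilon)$.*

Allowing centers outside $\mathcal H$, or counting separated points instead, changes the radius by a bounded factor. We use these equivalences freely. Note that $N_1\le N_2$.

**Theorem 2.** *If $m\ge C(\log N_1(\mathcal H,\varepsilon/C)+\log(2/\delta))/\varepsilon$, each of the following holds with probability at least $1-\delta$.*

(a) ([15]) *Every $h\in\mathcal H$ that agrees with $f$ on the sample has $\|h-f\|_1\le\varepsilon$.*

(b) ([14, Theorem 11.4]) *If the data are i.i.d. pairs $(X,Y)$ with $X\sim\mathcal D$, $Y\in[0,1]$ and $\mathbb E[Y\mid X]=f(X)$, a least squares fit $h\in\mathcal H$ has $\|h-f\|_2^2\le\varepsilon$.*

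## 4 Problem Setting

A network is a directed graph $G=(V,E)$ with $|V|=n$, together with a stochastic matrix $P$. An edge $(u,v)$ means that $v$ listens to $u$, and $P(v,u)>0$ exactly in that case. Loops are allowed. Agent $v$ obeys the *averaging rule* in a state $f:V\to[0,1]$ if

$$f(v)=Pf(v):=\sum_uP(v,u)f(u).\tag{1}$$

We also say that $f$ is *harmonic* at $v$.

**Definition 2.** *For $0\le s\le n$, the class $\mathcal H_s$ consists of all $f:V\to[0,1]$ for which (1) fails at no more than $s$ agents. A closed group is a strongly connected component that no edge enters from outside. We let $w$ be the number of closed groups and put $d=\max\{s,w\}$.*

The learner knows $P$ and $s$, but not which agents deviate or how.

*Example 1.* An agent that broadcasts a fixed, possibly false, opinion counts as one deviant agent. So does an agent whose incoming edges or weights were recorded incorrectly. The class also covers $k$ discrete opinions in the voter model, where each agent other than $s$ stubborn ones repeatedly copies a neighbor chosen according to $P$. For each opinion, the stationary probability that $v$ holds it is a function in $\mathcal H_s$.

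For upper bounds we may assume that $P$ is irreducible. Indeed, choose one agent in each closed group and replace its row by the uniform distribution. The new matrix is irreducible, and each state gains at most $w$ deviant agents. Thus it suffices to treat irreducible networks with at most $2d$ deviant agents. This reduction also applies to rule (3) below.

Let $(X_j)$ be the Markov chain with matrix $P$, with law $\Pr_x$ when started at $x$. Let $\tau_U$ and $\tau_U^+$ be the first times $j\ge0$ and $j\ge1$, respectively, at which it is in $U$. If $P$ is irreducible and $g$ is harmonic outside a nonempty set $U$, optional stopping gives

$$g(x)=\mathbb E_x\,g(X_{\tau_U}).\tag{2}$$

## 5 Comparison between Update Rules

Under the *strongest-opinion rule*, an agent holds the largest opinion it hears. Under the *majority rule* for binary opinions, it holds an opinion that carries at least half of its incoming weight.

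**Proposition 1.** *For each of these two rules, there are arbitrarily large networks with $w=2$ on which one deviant agent forces $m_l(\varepsilon,\delta)\ge(\log n)/(C\varepsilon)$ for $\varepsilon,\delta\le1/100$. Under the averaging rule, $\mathcal H_1$ can have Natarajan dimension and pseudo-dimension at least $\log_2n-1$ with $w=2$.*

The last statement shows that bounding these dimensions cannot give our main result.

*Proof.* Take a set $T$ of $t\ge2$ agents, an agent $a_A$ for each $A\subseteq T$, and two agents $o_0,o_1$ that listen only to themselves and hold opinions $0$ and $1$. Then $n=2^t+t+2\le 2^{t+1}$. Each $a_A$ listens only to $o_0$. Each $x\in T$ gives weight $2^{-t}$ to every $a_A$ with $x\in A$, weight $\frac12-2^{-t-1}$ to $o_1$, and weight $2^{-t-1}$ to $o_0$.

Let a single agent $a_A$ deviate to opinion $1$. The average heard by $x\in T$ is $\frac12+2^{-t-1}$ if $x\in A$ and $\frac12-2^{-t-1}$ otherwise. Every pattern of these two values occurs, which proves the last statement. Under majority, the opinions on $T$ are the indicator of $A$. The same holds for the strongest-opinion rule after deleting the edges from $o_1$ to $T$. Theorem 1(a) applies. □

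Now let $\varphi\in C^2[-1,1]$ satisfy $\varphi(0)=0$ and $\varphi'>0$. Define $\mathcal H_s^\varphi$ by replacing (1) with

$$\sum_uP(v,u)\,\varphi\bigl(f(u)-f(v)\bigr)=0.\tag{3}$$

The choice $\varphi(x)=x$ is averaging. The choice $\varphi(x)=\tanh(\beta x)$ smooths the weighted median, which for binary opinions is the majority.

**Theorem 3.** *There is a constant $C_\varphi$, depending only on $\varphi$, such that on every network the class $\mathcal H_s^\varphi$ satisfies*

$$m_l(\varepsilon,\delta)\le C_\varphi\left(d\,\varepsilon^{-C_\varphi}+\varepsilon^{-1}\log(2/\delta)\right).$$

Thus every fixed smoothing of this form removes the dependence on $n$. We first find a small set of agents that screens off every other agent.

**Lemma 1.** *Let $P$ be irreducible. For every $\mathcal D$ and integer $q\ge1$, there is a nonempty $Z\subseteq V$ with $|Z|\le16q$ such that $p_v(x):=\Pr_x(\tau_v<\tau_Z)$ satisfies $\|p_v\|_1\le1/q$ for all $v$.*

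*Proof.* In any election with ranked ballots, there is a committee of at most $k$ candidates such that no candidate is preferred to all its members by more than a fraction $16/k$ of the voters ([18]; see [8, Section 1.1] for this form). By rational approximation, this holds for any distribution over rankings. Start the chain from $\mathcal D$, rank the agents in order of first visit, and take $k=16q$. □

*Proof of Theorem 3.* In this proof, constants may depend on $\varphi$. Fix $B\ge1$ with $1/B\le\varphi'\le B$ and $|\varphi''|\le B$. For a sufficiently large $\lambda$,

$$\varphi'(x)(e^{\lambda x}-1)-\lambda\varphi(x)\ge2x^2\qquad(|x|\le1).\tag{4}$$

Indeed, the left side is at least $B^{-1}(e^{\lambda x}-1-\lambda x)-\lambda Bx^2$, and $e^z-1-z\ge\min\{z^2,|z|\}/3$. This proves (4) when $\lambda\ge6B^2$ and $|x|\le1/(6B^2)$. For the remaining $x$, the left side of (4) tends to infinity uniformly with $\lambda$.

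Assume that $P$ is irreducible and take $Z$ from Lemma 1. Let $f,g$ be two hypotheses with $|f-g|\le\varepsilon$ on $Z$. Let $S$ be the union of their deviant sets, so $|S|\le4d$, and put $\xi=f-g$. For $v\notin S\cup Z$ define

$$x_u=g(u)-g(v),\qquad y_u=\xi(u)-\xi(v),\qquad r_u=\int_0^1\varphi'(x_u+zy_u)\,dz.$$

Let $\langle\cdot\rangle$ denote the average over $u\sim P(v,\cdot)$. Put $\zeta=\langle x^2+y^2\rangle$, $\ell_u=r_u/\langle r\rangle$, and $Q(v,u)=P(v,u)\ell_u$. Then $B^{-2}\le\ell_u\le B^2$. Since $|r_u-\varphi'(0)|\le B(|x_u|+|y_u|)$, we also have $\langle(\ell-1)^2\rangle\le C\zeta$.

Subtracting (3) for $g$ from (3) for $f$ gives $\langle ry\rangle=0$. Hence, at $v$,

$$Q\xi=\xi,\qquad Q(\xi^2)-\xi^2\ge B^{-2}\langle y^2\rangle.$$

By (4) and $|r_u-\varphi'(x_u)|\le B|y_u|$, we have $r_u(e^{\lambda x_u}-1)-\lambda\varphi(x_u)\ge x_u^2-Cy_u^2$. Averaging and using $\langle\varphi(x)\rangle=0$ gives

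$$Q(e^{\lambda g})-e^{\lambda g}\ge B^{-1}\langle x^2\rangle-C\langle y^2\rangle.$$

So for suitable constants $C_1,C_2$, the function $T=C_2-Be^{\lambda g}-C_1\xi^2$ satisfies $1\le T\le C_2$ and $QT(v)\le T(v)-\zeta$.

For $0<\alpha\le1$, write

$$\langle\ell^{1+\alpha}T\rangle=QT(v)+T(v)\langle\ell(\ell^\alpha-1)\rangle+\langle\ell(\ell^\alpha-1)(T-T(v))\rangle.$$

The second term is at most $C\alpha\zeta$, because $\ell^\alpha-1\le\alpha(\ell-1)$ and $\langle\ell(\ell-1)\rangle=\langle(\ell-1)^2\rangle$. So is the third, by Cauchy–Schwarz, since $|\ell^\alpha-1|\le C\alpha|\ell-1|$ and $|T(u)-T(v)|\le C(|x_u|+|y_u|)$. Fix $\alpha$, depending only on $\varphi$, so small that $\langle\ell^{1+\alpha}T\rangle\le T(v)$.

Run the chain $Q$ until it reaches $S\cup Z$. This happens almost surely, because $Q$ has the same support as $P$. Let $\Lambda_j$ be the likelihood ratio of the first $j$ steps with respect to $P$. We have shown that $\Lambda_j^\alpha T(X_j)$ is a supermartingale, so the final ratio satisfies $\mathbb E^Q\Lambda^\alpha\le C_2$. With $\mu=\alpha/(1+\alpha)$, optional stopping and Hölder's inequality give

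$$|\xi(v)|\le\varepsilon+{\Pr}_v^Q(\tau_S<\tau_Z)\le\varepsilon+C_2{\Pr}_v(\tau_S<\tau_Z)^\mu\qquad(v\in V).$$

By Lemma 1 and Jensen's inequality, $\|f-g\|_1\le\varepsilon+C_2(4d/q)^\mu$. Take $q=\lceil4d(C_2/\varepsilon)^{1/\mu}\rceil$ and group the hypotheses by their rounded values on $Z$. This gives $N_1(\mathcal H_s^\varphi,2\varepsilon)\le(2/\varepsilon)^{16q}$, and Theorem 2(a) completes the proof. □

## 6 Covering Numbers in Directed Graphs

The preceding argument bounds the logarithm of the covering number by $d$ times a power of $1/\varepsilon$. For the averaging rule, we now replace that power by a logarithm.

**Theorem 4.** *On every network,*

$$\log N_2(\mathcal H_s,\varepsilon)\le C\,d\log(2/\varepsilon).$$

Up to the constant, this is the bound one would have if the deviant agents were known. The proof has three parts. We decompose a state into functions with two deviant agents, show that only polynomially many of these can be distinguished, and then count their sums. Throughout this section $P$ is irreducible, with stationary distribution $\pi$.

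### 6.1 Decomposition into dipoles

For $a\ne b$, the *dipole* with *poles* $a,b$ is $h_{ab}(x)=\Pr_x(\tau_a<\tau_b)$. The commute time $R(a,b)=\mathbb E_a\tau_b+\mathbb E_b\tau_a$ is a metric on $V$. The following identities hold without reversibility [3, Chapter 2]:

$$\pi(a){\Pr}_a(\tau_b<\tau_a^+)=\frac1{R(a,b)},\qquad R(a,b)\,h_{ab}(x)=\mathbb E_x\tau_b-\mathbb E_x\tau_a+\mathbb E_b\tau_a.\tag{5}$$

Given $U\subseteq V$, define for $a,b\in U$

$$c(b,a)=\pi(b){\Pr}_b(X_{\tau_U^+}=a),\qquad\omega_a(x)={\Pr}_x(X_{\tau_U}=a).$$

The next lemma collects standard facts. Part (iii) is a directed form of Foster's theorem; see also [25].

**Lemma 2.** *With all sums taken over $U$, the following hold.*

(i) *$\sum_ac(b,a)=\sum_ac(a,b)=\pi(b)$. For $a\ne b$, we have $c(b,a)\le1/R(a,b)\le\sum_{v\ne b}c(b,v)$.*

(ii) *The function $\omega_a-\sum_{b\ne a}c(b,a)R(a,b)h_{ab}$ is constant.*

(iii) *$\sum_{a\ne b}c(b,a)R(a,b)\le2(|U|-1)$, where the sum is over ordered pairs.*

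*Proof.* (i) The restriction of $\pi$ is invariant for the chain observed only on $U$. Starting from $b$, a first return to $U$ at $a$ implies $\tau_a<\tau_b^+$. This in turn implies that the first return is not at $b$. Now use (5).

(ii) The kernel of $Lg=\pi\cdot(g-Pg)$ consists of the constants. By (5), $R(a,b)Lh_{ab}=\mathbf 1_a-\mathbf 1_b$. By (i), $L\omega_a=\sum_{b\ne a}c(b,a)(\mathbf 1_a-\mathbf 1_b)$.

(iii) For $h=h_{ab}$ and $u\in U$, equation (2) gives $Lh(u)=\sum_vc(u,v)(h(u)-h(v))$. Using (i),

$$\frac1{R(a,b)}=\sum_uh(u)Lh(u)=\frac12\sum_{u,v}c(u,v)(h(u)-h(v))^2.$$

Consider the connected undirected network on $U$ with conductances $(c(u,v)+c(v,u))/2$. By the Dirichlet principle, $R(a,b)$ is at most its effective resistance between $a$ and $b$. Foster's theorem says that conductance times effective resistance sums to $|U|-1$ over unordered pairs. □

If $|g|\le1$ and $g$ is harmonic outside $U$, then $g=\sum_ag(a)\omega_a$ by (2). Therefore

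$$g=\text{constant}+\sum_{a\ne b\in U}\lambda_{ab}h_{ab},\qquad\sum|\lambda_{ab}|\le2(|U|-1).\tag{6}$$

### 6.2 The number of distinguishable dipoles

**Proposition 2.** *For every irreducible $P$, we have $N_2(\{h_{ab}:a\ne b\},\varepsilon)\le(2/\varepsilon)^C$.*

The proof converts a large family of different dipoles into a partition of a ball into thin cells pointing in different directions. The next lemma limits such partitions. We write $|\cdot|$ for the Euclidean norm.

**Lemma 3.** *Let the unit ball of $\mathbb R^t$, $t\ge2$, be divided into cells $\Omega_1,\dots,\Omega_M$ of equal volume and with disjoint interiors, each the intersection of the ball with a convex polyhedron. Let $u_1,\dots,u_M$ be unit vectors with $|u_i\pm u_j|\ge\gamma>0$ for $i\ne j$. Let $\rho_i$ be the width of $\Omega_i$ in direction $u_i$, and put $W=\sum_i\rho_i$. Then*

$$M\le2t^2W^2/\gamma+tW/2.$$

*Proof.* Let $\kappa_t$ be the volume of the unit ball, so that $\kappa_{t-2}\le t\kappa_t/2$. Let $A_i$ be the surface area of $\Omega_i$ and $\nu$ its outer normal. For a unit vector $\theta$, the integral $\int_{\partial\Omega_i}|\nu\cdot\theta|$ is twice the volume of the projection of $\Omega_i$ along $\theta$.

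Taking $\theta=u_i$ gives $\kappa_t/M\le\rho_iA_i/2$. By Cauchy–Schwarz, $\sum_iA_i\ge2\kappa_tM/W$.

For $\theta\perp u_i$, the projection lies in a slab of width $\rho_i$ in a $(t-1)$-dimensional unit ball. Its volume is thus at most $\rho_i\kappa_{t-2}$. Summing over an orthonormal basis of $u_i^\perp$ gives

$$\int_{\partial\Omega_i}\operatorname{dist}(\nu,\mathbb Ru_i)\le t^2\rho_i\kappa_t.$$

Almost every boundary point inside the ball belongs to exactly two cells $i,j$, with opposite normals. For unit vectors, $\operatorname{dist}(\nu,\mathbb Ru)\ge\min_\pm|\nu\pm u|/\sqrt2$. Hence at such a point the distances from $\nu$ to $\mathbb Ru_i$ and $\mathbb Ru_j$ sum to at least $\gamma/2$. The interior faces therefore have total area at most $2t^2W\kappa_t/\gamma$. Counting them twice and adding the sphere gives $\sum_iA_i\le(4t^2W/\gamma+t)\kappa_t$. Comparing the two bounds proves the lemma. □

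*Proof of Proposition 2.* Fix agents $x_1,\dots,x_t$, with $t\ge2$ and repetitions allowed. For a function $g$, let $\bar g\in\mathbb R^t$ be the vector $(g(x_i))_i$ with its mean subtracted. Let $k_a$ be this vector for the function $x\mapsto-\mathbb E_x\tau_a$. By (5),

$$k_a-k_b=R(a,b)\,\bar h_{ab},\qquad|\bar h_{ab}|\le\sqrt t.\tag{7}$$

Let $U\subseteq V$, let $\psi:\mathbb R^t\to\mathbb R$ be convex, and for each $a\in U$ let $y_a$ be a subgradient of $\psi$ at $k_a$ with $|y_a|\le1$. Put

$$\Gamma(b,a)=\psi(k_b)-\psi(k_a)-y_a\cdot(k_b-k_a)\ge0.$$

In the following sum, the values of $\psi$ cancel by Lemma 2(i). Lemma 2(ii) and (7) then give

$$\sum_{a\ne b\in U}c(b,a)\Gamma(b,a)=\sum_{a\in U}y_a\cdot\bar\omega_a\le\sum_{a\in U}\sum_{i=1}^t\omega_a(x_i)=t.\tag{8}$$

For $0<\gamma\le1$, call a list of vectors *$\gamma$-spread* if each has norm at least $\gamma$ and their unit directions satisfy $|u_i\pm u_j|\ge\gamma$ for $i\ne j$. Two members of such a list are at distance at least $\gamma^2$. Conversely, suppose that a subset of the ball of radius $\sqrt t$ contains no $\gamma$-spread list longer than $M$. Then each of its points is within $\gamma\sqrt t$ of the origin or of one of $M$ lines through it. It is therefore covered by $1+3M/\gamma$ balls of radius $2\gamma\sqrt t$.

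We bound the length $M$ of a $\gamma$-spread list of vectors $\bar h_{ab}$ in three steps.

**(i) Dipoles with a common pole.** Suppose the list is $\bar h_{b_1z},\dots,\bar h_{b_Mz}$. Take $U=\{z,b_1,\dots,b_M\}$ and $\psi(k)=|k-k_z|$, with $y_{b_i}=u_i$ and $y_z=0$. For $a\in U\setminus\{b_i\}$,

$$\Gamma(b_i,a)=|k_{b_i}-k_z|\,(1-y_a\cdot u_i)\ge R(b_i,z)\,\gamma^3/2.$$

Since $\sum_{a\ne b_i}c(b_i,a)\ge1/R(b_i,z)$, inequality (8) gives $M\le2t/\gamma^3$.

**(ii) Dipoles that are far apart.** Suppose the list is $(\bar h_{a_ib_i})_{i\le M}$, and write $R_i=R(a_i,b_i)$. Assume that

$$R(b_i,a_j)>4MR_i\quad\text{and}\quad R(b_i,b_j)>4MR_i\qquad(j\ne i).\tag{9}$$

The $2M$ poles are then distinct. Let $U$ be their set. By Lemma 2(i),

$$c(b_i,a_i)\ge\frac1{R_i}-\sum_{v\in U\setminus\{a_i,b_i\}}\frac1{R(b_i,v)}\ge\frac1{2R_i}.$$

There are numbers $\beta_i$ and cells $\Omega_i$ of equal volume, as in Lemma 3, such that the maximum

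$$\chi(y)=\max_j\,(y\cdot k_{a_j}-\beta_j)$$

is attained by $j=i$ throughout $\Omega_i$. This is the construction of [6]. Explicitly, keep one copy of each distinct point $k_{a_j}$ and let $m_j$ be its multiplicity divided by $M$. Minimize over $\beta$ the mean of $\chi$ on the ball plus $\sum_jm_j\beta_j$. This function is coercive modulo constants, and its partial derivatives vanish exactly when the cells have relative volumes $m_j$. Finally, split the cell of each repeated point by parallel hyperplanes.

Define $\psi(k)=\max_{|y|\le1}(y\cdot k-\chi(y))$. Every maximizer is a subgradient of norm at most one, and every point of $\Omega_i$ is a maximizer for $k=k_{a_i}$. Choose $y_{a_i}\in\Omega_i$ to maximize $y\cdot u_i$, and let $y_i'\in\Omega_i$ minimize it. Use any maximizers for the $y_{b_i}$. The subgradient inequality for $y_i'$ gives

$$\Gamma(b_i,a_i)\ge(y_{a_i}-y_i')\cdot(k_{a_i}-k_{b_i})\ge\rho_iR_i\gamma.$$

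By (8), $W=\sum_i\rho_i\le2t/\gamma$. Lemma 3 now gives $M\le9t^4/\gamma^3$.

**(iii) Arbitrary dipoles.** Consider any $\gamma$-spread list $(\bar h_{a_ib_i})_{i\le M}$, and let $M_0=\lfloor9t^4/\gamma^3\rfloor+1$. Say that an agent $z$ *anchors* $i$ if $R(b_i,z)\le4M_0R_i$. In that case, (7) and the triangle inequality give

$$\bar h_{a_ib_i}=\alpha\,\bar h_{a_iz}-\alpha'\,\bar h_{b_iz},\qquad0\le\alpha,\alpha'\le4M_0+1,$$

where a term is omitted if its two poles coincide. Apply (i) at scale $\gamma^2/(CM_0\sqrt t)$ and discretize $\alpha,\alpha'$. For fixed $z$, this covers all such vectors by at most $\Delta=(2t/\gamma)^C$ balls of radius $\gamma^2/3$. Hence each agent anchors at most $\Delta$ indices.

Join two indices if a pole of one anchors the other. This graph has at most $2\Delta M$ edges, so it has an independent set of size at least $M/(4\Delta+1)$. An independent set of size $M_0$ would satisfy (9) and contradict (ii). Thus $M\le M_0(4\Delta+1)\le(2t/\gamma)^C$.

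**(iv) Removing the dependence on $t$.** Let $K\ge2$ dipoles be pairwise more than $\varepsilon$ apart in $\|\cdot\|_2$. Any two differ by more than $\varepsilon/2$ on a set of probability at least $3\varepsilon^2/4$. Sample $t=\lceil3\varepsilon^{-2}\log K\rceil$ agents from $\mathcal D$. By a union bound, for some sample every pair differs by more than $\varepsilon/2$ at some $x_i$.

Each vector $(h(x_i))_i$ is determined by $\bar h$ and a mean in $[0,1]$. Applying (iii) with $\gamma=\varepsilon/(16\sqrt t)$ and discretizing the mean gives $K\le(2t/\varepsilon)^C$. Since $t\le5\varepsilon^{-2}\log K$, this implies $K\le(2/\varepsilon)^C$ with a larger constant. □

### 6.3 Sums of dipoles

Combining (6) with Proposition 2 directly would lose at least a factor $\log s$. We avoid the loss by first removing the part of the state that is determined by the set $Z$ of Lemma 1.

*Proof of Theorem 4.* By Section 4, it suffices to prove the bound $Cs\log(2/\varepsilon)$ for irreducible $P$ and $s\ge1$. Fix $\mathcal D$ and take $Z$ from Lemma 1 with $q=s$. Put $Hf(x)=\mathbb E_xf(X_{\tau_Z})$. Rounding the values on $Z$ covers the functions $Hf$ by $(2/\varepsilon)^{16s}$ balls of radius $\varepsilon$.

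It remains to cover the residuals $F=f-Hf$. They vanish on $Z$ and satisfy $|F|\le1$. We may assume $Z\ne V$. Merge $Z$ into one state $o$ with a uniform outgoing row. The merged chain is irreducible, and we work in it from now on, with the image of $\mathcal D$. We have $p_v=h_{vo}$ for $v\ne o$, $p_o=0$, and $\|p_v\|_1\le1/s$. The strong Markov property gives

$$p_z(x)\ge p_v(x)\,p_z(v).\tag{10}$$

**(i) A residual is a sum of $10s$ local pieces.** Put $\tilde h_{ab}=h_{ab}-h_{ab}(o)=-\tilde h_{ba}$. By (5) and (2), respectively,

$$\tilde h_{ab}=\frac{R(a,o)\,p_a-R(b,o)\,p_b}{R(a,b)},\qquad|\tilde h_{ab}|\le p_a+p_b.\tag{11}$$

Call $\tilde h_{ab}$ *local* if $|\tilde h_{ab}|\le3p_v$ for some $v$. In particular, $\pm p_a$ is local for $a\ne o$.

Suppose $a,b\ne o$ and $R(b,o)>2R(a,b)$. Lemma 2(i) with $U=\{a,b,o\}$ gives

$$1-p_a(b)=\frac{c(b,o)}{c(b,o)+c(b,a)}\le\frac{R(a,b)}{R(b,o)}<\frac12.$$

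Then $p_b\le2p_a$ by (10), so $\tilde h_{ab}$ is local. The same holds with $a$ and $b$ exchanged. Hence, if $\tilde h_{ab}$ is not local, (11) writes it as a combination of two local functions with coefficients in $[0,2]$.

A residual $F$ is harmonic outside a set $U\ni o$ of size at most $s+1$. By (6) and $F(o)=0$, it is therefore a nonnegative combination of local functions, with total coefficient at most $8s$. These functions lie in the span of $\{p_a:a\in U\}$, which has dimension at most $s$. By Carathéodory's theorem, $s+1$ of them suffice, with the same total coefficient. Splitting coefficients larger than one, we write $F$ as a sum of $r=10s$ members of

$$\mathcal B=\{\lambda g:\ 0\le\lambda\le1,\ g\text{ local}\}.$$

**(ii) There are few local pieces.** We claim that

$$N_2(\mathcal B,\mathcal D,\eta/\sqrt s)\le s\,(2/\eta)^C\qquad(0<\eta\le1).\tag{12}$$

Local functions have $\|g\|_2\le3/\sqrt s$, so discretizing $\lambda$ costs a factor $C/\eta$. It suffices to bound the length of a list $g_1,\dots,g_M$ of local functions whose norms and mutual distances are at least $\eta/\sqrt s$. Choose $v_i$ with $|g_i|\le3p_{v_i}$, and put $\theta=\eta^2/18$. Then

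$$2\theta/s\le\|p_{v_i}\|_2^2\le\theta/s+\mathcal D(p_{v_i}\ge\theta).$$

So there is an $x$ for which $I=\{i:p_{v_i}(x)\ge\theta\}$ has size at least $\theta M/s$. Let $Y$ count the indices $i\in I$ with $\tau_{v_i}<\tau_o$. Considering which of two agents is visited first gives

$$\theta^2|I|^2\le\mathbb E_xY^2\le2\sum_{i,j\in I}p_{v_j}(v_i).$$

Consequently, for some $z=v_j$, the set $I'=\{i\in I:p_z(v_i)\ge\theta^2/4\}$ has size at least $\theta^2|I|/4$. By (10), $|g_i|\le12\theta^{-2}p_z$ for $i\in I'$.

Let $\mathcal D'$ be the distribution proportional to $p_z\mathcal D$. For distinct $i,j\in I'$, put $\xi=|g_i-g_j|$. Then $p_z\ge\theta^2\xi/24$ and $\|\xi\|_1\le6/s$. By Cauchy–Schwarz,

$$\mathbb E_{\mathcal D'}\xi^2\ge\frac{s\theta^2}{24}\,\mathbb E_{\mathcal D}\xi^3\ge\frac{s\theta^2}{24}\cdot\frac{\|\xi\|_2^4}{\|\xi\|_1}\ge\frac{\theta^2\eta^4}{144}.$$

This separation does not depend on $s$. Each $g_i$ is a dipole minus a constant in $[0,1]$, so Proposition 2, applied with $\mathcal D'$, gives $|I'|\le(2/\eta)^C$. Since $M\le4s|I'|/\theta^3$, claim (12) follows.

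**(iii) Counting the sums.** Let $J=\lfloor\log_2s\rfloor$. For $0\le j\le J$, take a cover $\mathcal N_j\subseteq\mathcal B$ of radius $\sigma_j=\varepsilon2^{-j}/\sqrt s$ and size at most $s(2^{j+1}/\varepsilon)^C$. For $j\ge1$, subtract from each member of $\mathcal N_j$ a nearest member of $\mathcal N_{j-1}$. The resulting set $\mathcal L_j$ has at most $|\mathcal N_j|$ elements, each of norm at most $2\sigma_j$.

Up to an error $r\sigma_J\le20\varepsilon$, every residual equals $F_0+\dots+F_J$. Here $F_0$ is a sum of $r$ members of $\mathcal N_0$, and $F_j$ for $j\ge1$ is a sum of $r$ members of $\mathcal L_j$. The number of multisets of size $q$ from $N$ objects is at most $(e(1+N/q))^q$. Thus there are at most $\exp(Cs\log(2/\varepsilon))$ choices for $F_0$.

For $j\ge1$, sample $q_j=\lceil s2^{-j}\rceil$ of the $r$ terms of $F_j$, uniformly and independently, and multiply their average by $r$. This estimates $F_j$ without bias and with mean squared error at most $(2r\sigma_j)^2/q_j$. Some outcome therefore has error at most $20\varepsilon2^{-j/2}$. Over all residuals, the logarithm of the number of possible outcomes is at most

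$$q_j\log\bigl(e(1+|\mathcal L_j|/q_j)\bigr)\le Cs2^{-j}\bigl(j+\log(2/\varepsilon)\bigr).$$

Summing over $j$ gives a cover of radius $C\varepsilon$ and size $\exp(Cs\log(2/\varepsilon))$. Rescaling $\varepsilon$ completes the proof. □

## 7 Sample Complexity under the Averaging Rule

We can now determine the number of samples on each network.

**Theorem 5.** *There are absolute constants $C_1,C_2>0$ such that, for every network and every $s$ with $d\ge2$, and all $\varepsilon,\delta\le1/100$, the class $\mathcal H_s$ satisfies*

$$C_1\,\frac{d+\log(1/\delta)}{\varepsilon}\ \le\ m_l(\varepsilon,\delta)\ \le\ C_2\,\frac{d+\log(1/\delta)}{\varepsilon}.$$

The lower bound holds even if the deviant agents are revealed. Not knowing where the model fails thus costs only a constant factor.

*Proof.* Any $0/1$ values on a set $S$ of $s$ agents extend to a member of $\mathcal H_s$ by $f(x)=\mathbb E_x[f(X_{\tau_S});\tau_S<\infty]$. Similarly, any assignment of $0/1$ values to the $w$ closed groups extends to a function that is harmonic everywhere. Theorem 1(a) gives the lower bound.

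For the upper bound, we construct a predictor for Theorem 1(c). At each level $j\ge2$, divide $[0,1]$ into $2^j$ equal cells, numbered consecutively. For $h\in\mathcal H_s$ and $r\in\mathbb Z/5\mathbb Z$, define a partial labeling $h^{j,r}$. Its value at $x$ is $0$ if the cell of $h(x)$ has residue $r$, is $1$ if it has residue $r+2$, and is undefined otherwise.

Suppose that, for fixed $j,r$, these partial labelings realize all $0/1$ patterns on $q$ agents. By the Gilbert–Varshamov bound, at least $e^{q/8}$ hypotheses then differ pairwise by at least $2^{-j}$ on at least $q/4$ of these agents. Theorem 4, with the uniform distribution on them, gives $q\le Cdj$.

To predict $f(x)$, return its label if $x$ was sampled. Otherwise, run the following test for each $(j,r)$. Let $T$ consist of $x$ and the sampled agents at which $f^{j,r}$ is defined. Apply the one-inclusion rule to the binary class on $T$ formed by those $h^{j,r}$ that are defined on all of $T$. Answer $0$ if no member fits the data. Answer $0$ excludes residue $r+2$, and answer $1$ excludes residue $r$.

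A test *fails* if it excludes the true residue, which can happen only if $f^{j,r}(x)$ is defined. When we leave out each point of a fixed sample in turn, all such $x$ give the same set $T$. By Theorem 1(b), test $(j,r)$ therefore fails at no more than $Cdj$ points.

We maintain a window of four consecutive cells at level $j$, starting with $[0,1]$ at level $2$. Two nonadjacent cells of the window have residues of the form $\{r,r+2\}$, so one of them is excluded. All surviving cells thus lie in a pair of adjacent cells of the window. Take the leftmost such pair, and let its four halves be the next window. The closures of the windows shrink to a point, which is our prediction.

If the first failure occurs at level $j$, the error is at most $4\cdot2^{-j}$. If there is no failure, the error is zero. The total leave-one-out error is at most

$$\sum_{j\ge2}5\cdot Cdj\cdot4\cdot2^{-j}=O(d),$$

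and Theorem 1(c) applies. □

The learner above uses exact labels, and we do not claim that it is efficient. Either restriction can be removed while keeping the sample size linear in $d$ and independent of $n$.

**Theorem 6.** *The following hold on every network.*

(a) *From independent noisy reports in $[0,1]$ with conditional mean $f\in\mathcal H_s$, least squares achieves $\|h-f\|_2^2\le\varepsilon$ with probability at least $1-\delta$ using $C(d\log(2/\varepsilon)+\log(2/\delta))/\varepsilon$ samples.*

(b) *From exact labels, a linear program with $O(n^2)$ variables and constraints achieves $\|h-f\|_1\le\varepsilon$ with probability at least $1-\delta$ using $C(d\,\varepsilon^{-2}\log(2/\varepsilon)+\varepsilon^{-1}\log(2/\delta))$ samples.*

*Proof.* Part (a) follows from Theorems 4 and 2(b).

For (b), make $P$ irreducible as in Section 4. Let $\mathcal K$ be the set of $[0,1]$-valued functions of the form $\beta+\sum\lambda_{ab}h_{ab}$ with $\sum|\lambda_{ab}|\le4d$. By (6), it contains the target. The dipoles are solutions of linear systems, and finding a member of $\mathcal K$ that fits the sample is a linear program of the stated size.

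Fix $\mathcal D$, take $Z$ from Lemma 1 with $q=\lceil8d/\varepsilon\rceil$, and define $H$ as in Section 6.3. By (2), $|h_{ab}-Hh_{ab}|\le p_a+p_b$. Hence $\|g-Hg\|_1\le8d/q\le\varepsilon$ for every $g\in\mathcal K$. Rounding the values on $Z$ gives $\log N_1(\mathcal K,C\varepsilon)\le16q\log(2/\varepsilon)$. Theorem 2(a) completes the proof. □

## 8 Conclusion

We determined, up to absolute constants, how many samples are needed to learn averaged opinions on any weighted directed network when $s$ unknown agents deviate from the model. The network enters the answer only through its number of closed groups. The reason is a covering theorem for harmonic functions that holds on every finite Markov chain. Independence of the network size persists for smooth nonlinear averaging, and it fails for the majority and strongest-opinion rules.

Two questions remain. We do not know whether a polynomial-time learner can attain the $1/\varepsilon$ dependence of Theorem 5. We also do not know whether Theorem 4 extends to smooth nonlinear rules, which would give the optimal dependence on $\varepsilon$ in Theorem 3.
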